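# On the cost of forbidding loops in water utilization systems with multiple contaminants

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds the fresh water lost when a multicomponent water network is required to have no loops. Loads are fixed, fresh water is clean and all connections are allowed. Suppose that the optimal network for $m$ contaminants saves a fraction $\delta$ of the consumption without reuse. It is shown that the best loop-free network saves, in the worst case, a fraction of exact order $\delta^2+\delta/m$. When $m$ is unrestricted, the worst case is asymptotic to $2\delta^2$ as $\delta\to0$. The loop-free consumption is also at most five times the geometric mean of the optimal and no-reuse consumptions, and the exponent $1/2$ in this mean is best possible. Finally, loops can reduce consumption by an arbitrarily large factor, but by no more than $O(\sqrt m)$.

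*Keywords:* Water allocation; Key component; Recycle loops; Worst-case bounds

## 1. Introduction

Process plants lower their water intake by feeding the effluent of one unit to another. The resulting allocation problem goes back to Takama et al. (1980) and Wang and Smith (1994). For one contaminant, Savelski and Bagajewicz (2000, 2001) proved a monotonicity condition and derived from it a globally optimal procedure that treats the processes in sequence. Loops are therefore unnecessary in that case.

For several contaminants, Savelski and Bagajewicz (2003) established monotonicity for the key component of each process. Since the key component varies from process to process, this condition no longer orders the plant. Nevertheless, several design methods work through a sequence of processes, among them the tree search of Bagajewicz et al. (2000) and the concentration potentials of Liu et al. (2009). This raises a question: *how much is lost if water may only move forward along a sequence, even the best one?*

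Superstructure models (Huang et al., 1999) can include loops, but they answer such questions one plant at a time. The nearest worst-case result known to us is the guarantee of Dey and Gupte (2015) for the pooling problem, reviewed by Letsios et al. (2020). It concerns networks that are already acyclic, and it grows with the number of outputs. We know of no earlier general bound on the cost of forbidding loops. Those given here depend neither on the number of processes nor on the range of concentrations.

Section 2 fixes the model. Section 3 treats the fraction of water saved, then the ratio of consumptions, and ends with a two-process illustration.

## 2. Problem statement

A plant has $n$ processes and $m$ contaminants. Process $j$ has a nonzero load vector $L_j\ge0$, inlet limits $a_j\ge0$ and outlet limits $b_j>0$. Inequalities between vectors or matrices are entrywise. A network consists of nonnegative fresh water flows $w_j$, reuse flows $F_{ij}$ and discharges $d_j$, satisfying

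$$F_j=w_j+\sum_iF_{ij}=d_j+\sum_kF_{jk}>0,\tag{1}$$

$$F_jC_{j,\rm in}=\sum_iF_{ij}C_{i,\rm out},\qquad C_{j,\rm out}=C_{j,\rm in}+L_j/F_j .\tag{2}$$

It is feasible if $C_{j,\rm in}\le a_j$ and $C_{j,\rm out}\le b_j$ for all $j$. Its consumption is $W=\sum_jw_j$. There are no flowrate bounds, water losses or treatment units.

Multiplying all flows by a constant divides all concentrations by it. Deleting a local recycle $F_{jj}$ preserves outlet concentrations and raises no inlet concentration.

The following definitions are used.

*Key component:* A contaminant attaining $g_j=\max_sL_{j,s}/b_{j,s}$. Feasibility implies $F_j\ge g_j$, and the least consumption without reuse is $W_0=\sum_jg_j$.

*Head and terminal processes:* In our constructions, a head process receives $g_j$ of fresh water and nothing else. A terminal process discharges all its effluent.

*Loop-free network:* One whose processes can be ordered so that $F_{ij}>0$ only if $i$ precedes $j$.

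*Savings:* Let $W^*$ and $W_{LF}$ be the infima of $W$ over all feasible networks and over the loop-free ones. Put

$$\delta=1-W^*/W_0,\qquad \delta_{LF}=1-W_{LF}/W_0 .$$

*Trajectories:* A parcel of water follows the Markov chain with split fractions $P_{ij}=F_{ij}/F_i$ until it is discharged. Starting mass $w_j$ at each $j$ gives a measure of total mass $W$ on trajectories. Every process eventually drains to the discharge, since otherwise contaminant would accumulate. Hence the matrix $H=\sum_{t\ge0}P^t$ of expected visits is finite. With $G_{ij}=H_{ij}/F_j$, Eqs. (1) and (2) give

$$F_j=\sum_iw_iH_{ij},\qquad C_{j,\rm out}=\sum_iL_iG_{ij},\qquad F_jC_{j,\rm in}=\sum_iL_i(H-I)_{ij}.\tag{3}$$

To prove a guarantee, we start from any feasible network with $W\le W_0$ and write $\delta$ for $1-W/W_0$. The stated result follows as $W\to W^*$.

## 3. Bounds on the cost of forbidding loops

Three lemmas prepare the results on savings. The first uses the classical device of watching a Markov chain at selected times, and the third solves a discrete obstacle problem.

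**Lemma 1** (Bypass). *Retain each visit to $j$ independently with probability $\theta_j$. The retained visits are the trajectories of a network on $\{j:\theta_j>0\}$, with consumption at most $W$ and*

$$\bar F_j=\theta_jF_j,\qquad \bar H_{ij}=I_{ij}+(H-I)_{ij}\theta_j .$$

*If every $\theta_j>0$, inlet concentrations are unchanged.*

**Proof.** The retained visits form a Markov chain by the strong Markov property. Counting them gives both formulas, and (3) gives the last statement. □

Define

$$\sigma_j=\sum_ig_iG_{ij}-1,\qquad f_j(y)=y+(1-yG_{jj})g_j,$$

so that

$$f_j(y)=g_j-y\sigma_j+y\sum_{i\ne j}g_iG_{ij}.\tag{4}$$

**Lemma 2** (Admissible Feeds). *Let $G$ come from a feasible network, and let $0\le y\le1/G_{jj}$. In any other network, process $j$ meets its limits if its throughput is at least $f_j(y)$ and its contaminant inflow is at most $y\sum_{i\ne j}G_{ij}L_i$.*

**Proof.** By (3), the inflow is at most $yC_{j,\rm in}\le f_j(y)a_j$. The outflow is at most $yC_{j,\rm out}+(1-yG_{jj})L_j\le f_j(y)b_j$. □

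**Lemma 3** (Distribution of the Saving). *For $0<\lambda\le1$ there is a vector $y\ge0$ such that*

$$Gy\le\mathbf 1,\qquad 0\le\lambda y_j\sigma_j\le g_j,\qquad V:=\sum_jy_j\sigma_j=\frac{\delta W_0}{1+\lambda}.$$

**Proof.** Put $c_j=g_j/(\lambda\sigma_j)$ if $\sigma_j>0$, and $c_j=\infty$ otherwise. By Brouwer's theorem, some $h\in[0,1]^n$ satisfies

$$h_j=\min\{1,(Ph)_j+c_j/F_j\}.$$

Let $y_j=F_j(h-Ph)_j$. Then $0\le y\le c$ and $Gy=h$. Moreover, $y_j=c_j$ on $S=\{j:h_j<1\}$. Since $\sum_iw_iG_{ij}=1$,

$$\sum_jy_j\sigma_j=\sum_i(g_i-w_i)h_i\ge\delta W_0-\sum_{i\in S}g_i .$$

Reset $y_j$ to zero wherever $\sigma_j\le0$. The new sum $V$ obeys the same lower bound, and also $\lambda V\ge\sum_{i\in S}g_i$. Thus $(1+\lambda)V\ge\delta W_0$. Scale $y$ down to obtain equality. □

**Theorem 1** (Guaranteed Loop-Free Saving). *Every plant satisfies*

$$\delta_{LF}\ge\max\left\{\frac{\delta^2}{16},\ \frac{\delta}{6(m+2)}\right\}.$$

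*Networks made only of head and terminal processes suffice.*

**Proof.** Take $y$ from Lemma 3 with $\lambda=1$, so $V=\delta W_0/2$. Put $x_{ij}=g_iG_{ij}y_j$ for $i\ne j$, and $x_{jj}=0$. Then $\sum_jx_{ij}\le g_i$, so a head process $i$ can supply all these streams. Make each process terminal, independently, with probability $\varepsilon$. Make the others heads.

*Part (A).* A terminal process $j$ takes $x_{ij}$ from each head $i$, together with fresh water in the amount

$$g_j-y_j\sigma_j+\sum_{i\ \rm terminal}x_{ij}\ \ge0.$$

This is feasible by (4) and Lemma 2. The expected saving is at least $\varepsilon V-\varepsilon^2W_0$, which equals $\delta^2W_0/16$ for $\varepsilon=\delta/4$.

*Part (B).* Fix $j$, and consider the nonnegative vectors $(z_i)_{i\ne j}$ with

$$\sum_iz_i=\sum_ix_{ij},\qquad \sum_iz_iL_i/g_i=\sum_ix_{ij}L_i/g_i .$$

They form a polytope whose vertices have at most $m+1$ nonzero entries. Write $(x_{ij})_{i\ne j}$ as a convex combination of vertices, fixed before the random choice.

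If $j$ is terminal, feed it only those terms of the combination that are supported on heads. Let $p_j$ be their total weight. By (4) and Lemma 2, applied with $p_jy_j$, fresh water $g_j-p_jy_j\sigma_j$ suffices. No stream exceeds $x_{ij}$. For $\varepsilon=1/(m+2)$, the expected saving is at least

$$\varepsilon(1-\varepsilon)^{m+1}V\ge\frac{V}{3(m+2)}.\qquad\square$$

**Theorem 2** (Sharpness in Both Parameters). *For every integer $N\ge2$ and $0<\varepsilon\le1$, some plant with $m=2N$ contaminants has*

$$\delta\ge\varepsilon/33,\qquad \delta_{LF}\le\varepsilon^2+\varepsilon/N .$$

**Proof.** The processes are $0,1,\dots,N$, and the contaminants are $\mathrm A_1,\dots,\mathrm A_N,\mathrm B_1,\dots,\mathrm B_N$. Unlisted loads are zero.

- Process $j\ge1$ has load $N$ of $\mathrm A_j$, load 1 of every other $\mathrm A_i$, and load 1 of $\mathrm B_j$. Its inlet limits are $1/4$. Its outlet limits are 1, except for a limit $N$ on $\mathrm A_j$.
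- Process 0 has load $2N$ of every $\mathrm B_j$, inlet limits 0 and outlet limits $2/(1+\varepsilon)$.

Thus $g_j=1$ for $j\ge1$, $g_0=N(1+\varepsilon)$, and $2N\le W_0\le3N$.

*Part (A): A network with loops.* Put $c=(2N-1)/(12(N-1))\in[1/6,1/4]$ and $F=1/(1-c)$. Make process 0 a head. Give each other process fresh water $1-\varepsilon/11$, flow $(1+\varepsilon)/11$ from process 0, and flow $(F-12/11)/N$ from each of $1,\dots,N$.

These $N$ processes have identical inlets, and each discharges $12/11$. The inlet concentrations $c_A,c_B$ of any $\mathrm A_i,\mathrm B_i$ therefore satisfy the overall balances

$$\tfrac{12}{11}\Big(Nc_A+\frac{2N-1}{F}\Big)=2N-1,\qquad \tfrac{12}{11}\Big(Nc_B+\frac1F\Big)=1+\frac{2N}{11}.$$

These give $c_A=c_B=c$, so all limits are met. The saving is $N\varepsilon/11\ge\varepsilon W_0/33$.

*Part (B): Loop-free networks.* Take a feasible loop-free network with $W\le W_0$, and put $z_i=w_i-g_i$. Process 0 accepts only fresh water, so $z_0\ge0$.

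Consider any $j$ with $z_j<0$. Its inlet limits imply $G_{ij}\le1/(4N)$ for $i\ne j$. By (3), $1\le w_j/F_j+3/4$. Consequently $1\le F_j\le4$, and $H_{ij}\le1/N$ for $i\ne j$.

Suppose that $k$ of the processes $1,\dots,N$ come after $j$. Let $Y=\sum_{i\ne0,j}H_{ij}$, and let $M$ be the largest term of this sum. Then $Y\le(N-1-k)M$. The outlet limits on the corresponding $\mathrm A_i$ and on $\mathrm B_j$ give

$$1+Y+(N-1)M\le F_j,\qquad 1+2NH_{0j}\le F_j .$$

With $u=k/(N-1)$, it follows that

$$Y\le\frac{1-u}{2-u}(F_j-1)\le\Big(\frac12-\frac{k}{4N}\Big)(F_j-1),\qquad g_0H_{0j}\le\frac{1+\varepsilon}{2}(F_j-1).$$

Writing $z^+=\max(z,0)$, the water balance in (3) now yields

$$-z_j=1-F_j+Y+g_0H_{0j}+\sum_{i\ne j}z_iH_{ij}\le\frac32\Big(\varepsilon-\frac k{2N}\Big)^++\frac1N\sum_iz_i^+ .$$

There are at most $N$ such processes, each with a different $k$. Summing,

$$W_0-W\le\frac32\sum_{k\ge0}\Big(\varepsilon-\frac k{2N}\Big)^+\le\frac32(\varepsilon+N\varepsilon^2).$$

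Divide by $W_0\ge2N$. □

**Remark.** In the remaining ranges, $m\le3$ or $\delta\ge1/33$, Theorem 1 is within a constant factor of the trivial bound $\delta_{LF}\le\delta$. The order $\delta^2+\delta/m$ is therefore correct throughout.

Letting the reusing processes feed one another gives the exact leading constant when $m$ is unrestricted.

**Theorem 3** (Sharp Square Law). *Every plant satisfies $\delta_{LF}\ge2\delta^2-O(\delta^{5/2})$, with an absolute implied constant. For each $0<\varepsilon\le1/4$ there is a sequence of plants, with growing $m$, for which $\delta\ge\varepsilon$ and $\limsup\delta_{LF}\le2\varepsilon^2/(1-\varepsilon^2)$.*

**Proof.** *Part (A): Selection.* We may assume $0<\delta\le1/16$. Put $\lambda=4\delta$, $\eta=\sqrt\lambda\le1/2$ and $\kappa=1/(1+\eta)$. Take $y$ from Lemma 3, and define

$$\gamma_j=\max\{G_{jj},\sigma_j/g_j\},\qquad \rho_j=\lambda y_j\gamma_j\le1.$$

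Let $U_{ij}=G_{ij}/\gamma_j$ for $i\ne j$, and $U_{jj}=0$. Since $Gy\le\mathbf1$,

$$\sum_jU_{ij}\rho_j\le\lambda(1-G_{ii}y_i).\tag{5}$$

Select each $j$ independently with probability $\rho_j$. Let $T$ consist of the selected $i$ for which $\sum_{j\ \rm selected}U_{ij}\le\eta$. By (5) and Markov's inequality, $\Pr(i\in T)\ge(1-\eta)\rho_i$. Make the processes outside $T$ heads, and order $T$ uniformly at random.

From now on, $U$ denotes the $T\times T$ submatrix, whose row sums are at most $\eta$. For a head $i$, write $u_i=(U_{ij})_{j\in T}$.

Apply Lemma 1 with $\theta_j=0$ outside $T$. On $T$, choose $\theta_j$ so that $G_{jj}+(1/\theta_j-1)/F_j=\gamma_j$. The $G$-matrix of this auxiliary network is $(I+U)\operatorname{diag}(\gamma)$. The inverse of any $G$-matrix is $\operatorname{diag}(F_j)(I-P)$, which has nonpositive off-diagonal entries. Hence

$$(I+U)^{-1}=D-B,\qquad u_i=h_i(I+U),\tag{6}$$

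where $D$ is diagonal, $B\ge0$ has zero diagonal, and $h_i$ is the subprobability distribution of the first retained visit after $i$.

The Neumann series gives $D_{jj}\le1+\eta^2/(1-\eta)\le1/\kappa$. The identity $(I+U)^{-1}=I-U+U(I+U)^{-1}U$ then gives $B\ge U-2U^2$. In particular,

$$\sum_jB_{kj}\ge(1-2\eta)\sum_jU_{kj}.\tag{7}$$

*Part (B): Construction.* Within $T$, use the split fractions $Q_{kj}=\kappa^2B_{kj}$ if $k$ precedes $j$, and $Q_{kj}=0$ otherwise. Give head $i$ the split fractions $\kappa u_i(I-Q)$. These are nonnegative, because (6) implies $u_iB\le u_iD\le u_i/\kappa$. Their sum is at most $\kappa h_i(I+U)\mathbf1\le1$.

The new visit matrix has $\bar H_{ij}=\kappa U_{ij}$ for heads $i$ and $j\in T$. For distinct $k,j\in T$, induction on the position of $j$ gives

$$\bar H_{kj}=\sum_l\bar H_{kl}Q_{lj}\le\kappa^2\big((I+U)B\big)_{kj}=\kappa^2U_{kj}D_{jj}\le\kappa U_{kj}.$$

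Since $Q_{kj}\le\bar H_{kj}$, the row sums of $Q$ are at most $\eta$.

For $j\in T$, put $v_j=\kappa\sigma_j/\gamma_j\in[0,g_j]$, and supply

$$\bar w_j=g_j-v_j+\sum_{k\in T}\big[\kappa g_kU_{kj}-(g_k-v_k)Q_{kj}\big]\ \ge g_j-v_j .$$

By (3) and (4), $\bar F_j\ge g_j-v_j+\kappa\sum_{i\ne j}g_iU_{ij}=f_j(\kappa/\gamma_j)$. Lemma 2 shows that the network is feasible.

*Part (C): The saving.* The water saved is at least

$$(1-\eta)\sum_{j\in T}v_j-\sum_{k,j\in T}g_k(\kappa U_{kj}-Q_{kj}).\tag{8}$$

The first term has expectation at least $(1-\eta)^2\kappa\lambda V=(4-O(\eta))\delta^2W_0$.

Averaging over the order replaces $Q$ by $\kappa^2B/2$. By (7), the second sum in (8) then becomes at most $(\frac12+O(\eta))\sum_{k,j\in T}g_kU_{kj}$. By (5),

$$E\sum_{k,j\in T}g_kU_{kj}\le\lambda^2\sum_k\big[g_kG_{kk}y_k(1-G_{kk}y_k)+y_k\sigma_k\big]\le\lambda^2\Big(\frac{W_0}4+V\Big).$$

The expected saving is therefore at least $(2-O(\eta))\delta^2W_0$.

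*Part (D): Sharpness.* Let $n\ge10$ and $\mu=n(1-\varepsilon)/(1+\varepsilon)-1\ge n/2$. For each ordered pair $i\ne j$, introduce a contaminant with load $\mu$ at $i$, load 1 at $j$ and no other load. Its inlet and outlet limits at $j$ are $1/2$ and 1. Elsewhere both limits are $n$. Thus every $g_j=1$.

Give each process fresh water $1-\varepsilon$ and flow $(1+\varepsilon)/n$ from every process. Each contaminant has mean outlet concentration $1/(1+\varepsilon)$, hence inlet concentration $1/2$ everywhere. Throughputs are 2, so the network is feasible and $\delta\ge\varepsilon$.

Now number the processes of a feasible loop-free network in order. Put $S_j=w_1+\dots+w_j$, and assume $S_n\le n\le2\mu$. The limits give $\mu H_{ij}\le\min\{F_j/2,F_j-1\}$ for $i<j$. Hence

$$w_j\ge F_j-\frac{S_{j-1}}\mu\min\{F_j/2,F_j-1\}\ge1-\Big(\frac{S_{j-1}}\mu-1\Big)^+,$$

because the minimum over $F_j\ge1$ occurs at 1 or 2. The map $S\mapsto S+1-(S/\mu-1)^+$ is increasing, so induction gives $S_j\ge j-\sum_{i<j}(i/\mu-1)^+$. Therefore

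$$\delta_{LF}\le\frac{(n-\mu)^2}{2\mu n}\longrightarrow\frac{2\varepsilon^2}{1-\varepsilon^2}.\qquad\square$$

When water is reused many times, the ratio $W_{LF}/W^*$ is more informative than the saving. To bound it, regard the visits of a trajectory as cards. Fix an order of the processes. A *dealing rule* puts each visit on a pile or skips it, using only the trajectory seen so far, and keeps every pile nondecreasing in that order.

**Lemma 4** (Dealing). *Suppose that a rule deals at least a fraction $p>0$ of the visits to every process. Let $\bar W$ be the integral, over trajectories, of the number of piles. Then some loop-free network has consumption $\bar W/p$ and no inlet or outlet concentration above its original value.*

**Proof.** Let $\bar F_{ij}$ be the mass of occurrences of $j$ directly on top of $i$. Supply fresh water at the bottoms of the piles and discharge at their tops. The resulting network has consumption $\bar W$ and throughputs $\bar F_j\ge pF_j$. Its only loops are local recycles.

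After a dealt visit to $i$, the next card on the same pile arrives at a stopping time, possibly infinite. By the strong Markov property, $(\bar PH)_{ij}$ is the mean number of visits to $j$ from that time on. This is at most the mean number of all later visits to $j$, which is $(H-I)_{ij}$. Thus $I+\bar PH\le H$, and iteration gives $\bar H\le H$.

By (3), no contaminant flow into or out of a process has increased. Concentrations have therefore grown by a factor of at most $1/p$. Multiply all flows by $1/p$ and delete the local recycles. □

We apply this lemma to the *reduced network*, obtained from Lemma 1 with $\theta_j=g_j/F_j$. It has throughputs $g_j$ and the original inlet concentrations. Its outlet concentrations are $C_{j,\rm in}+L_j/g_j\le2b_j$, so a final doubling of all flows restores feasibility.

**Theorem 4** (Geometric Mean Bound). *Every plant satisfies $W_{LF}\le5\sqrt{W^*W_0}$.*

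**Proof.** Order the processes uniformly at random and use patience sorting (see Aldous and Diaconis, 1999). Each visit goes on the leftmost pile that can accept it, or starts a new pile. A card placed on pile $k>1$ is strictly smaller than the current top of pile $k-1$. Hence the number of piles is at most the length $\ell$ of a longest strictly decreasing subsequence.

The usual first-moment count applies. A trajectory of $Z$ visits has, on average, at most $\binom Zk/k!$ strictly decreasing subsequences of length $k$. It always has at least $\binom\ell k$ of them. Thus

$$E\,5^\ell\le\sum_k\frac{(4Z)^k}{k!^2}\le e^{4\sqrt Z},$$

and Jensen's inequality gives $E\ell\le2.5\sqrt Z$.

In the reduced network, trajectories have total mass at most $W$, and $Z$ integrates to $W_0$. By the Cauchy–Schwarz inequality, some order has $\bar W\le2.5\sqrt{WW_0}$. Apply Lemma 4 with $p=1$ and double the flows. □

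**Theorem 5** (Bound by the Number of Contaminants). *Every plant satisfies $W_{LF}\le\min\{6m,\,800\sqrt m\}\,W^*$.*

**Proof.** Work in the reduced network. Put $\beta=\min_{j,s}b_{j,s}$, and define

$$\Phi(C)=\prod_s(C_s+\beta)^{1/m},\qquad \Phi_j=\Phi(C_{j,\rm out}).$$

The key component $s$ of process $j$ enters at a concentration of at most $b_{j,s}$ and rises by exactly $b_{j,s}$. Since $\Phi$ is positive and concave,

$$\sum_i\frac{F_{ij}}{F_j}\Phi_i\le\Phi(C_{j,\rm in})\le\Big(\frac23\Big)^{1/m}\Phi_j\le\Big(1-\frac1{3m}\Big)\Phi_j .\tag{9}$$

Given a visit to $j$, the earlier visits, read backward, form a Markov chain that steps from $k$ to $i$ with probability $F_{ik}/F_k$. Along it, $\Phi$ is a nonnegative supermartingale, set to zero when the chain stops. The maximal inequality and summation of (9) give, for $K\ge1$,

$$\Pr(\text{an earlier visit has }\Phi\ge K\Phi_j)\le\frac1K\Big(1-\frac1{3m}\Big),\tag{10}$$

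$$E\,\#\{\text{earlier visits with }\Phi\ge\Phi_j/2\}\le6m .\tag{11}$$

*Part (A): The factor $6m$.* Order by $\Phi$ and use one pile. Deal a visit when its $\Phi$ exceeds all earlier values. By (10), Lemma 4 applies with $p=1/(3m)$. Double the flows.

*Part (B): Labels.* Call $\lfloor\log_2\Phi_j\rfloor$ the band of $j$, and put $R=\lceil\sqrt{3m}\rceil$. Given a visit to $j$, call the last $R-1$ earlier visits to its band *recent*. We assign labels $x_j\in\{1,\dots,8R\}$ so that, for every $j$, the expected number of recent visits to other processes labelled $x_j$ is at most $1/4$. This is a weighted form of the majority colouring argument of Girão et al. (2017) and Knox and Šámal (2018).

We may assume $n\ge2$. Let $A_{ji}$ be the expected number of recent visits to $i\ne j$, and let $A_{jj}=0$. Increase the off-diagonal entries until they are positive and each row sums to $R$. Perron's theorem gives $\pi>0$ with $\pi A=R\pi$. Choose labels minimizing $\sum_{x_i=x_j}\pi_jA_{ji}$. Relabelling $j$ cannot lower this sum, so

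$$\sum_{i:\,x_i=x_j}\pi_jA_{ji}\le\frac1{8R}\sum_i(\pi_jA_{ji}+\pi_iA_{ij})=\frac{\pi_j}4,$$

as required.

*Part (C): Dealing.* Order the processes by band, then by label, then arbitrarily. At a visit to $j$, let $\nu$ count the earlier visits to its band. Deal the visit if:

(a) no earlier visit has $\Phi\ge8\Phi_j$;

(b) $\nu<24m$;

(c) no recent visit was to another process labelled $x_j$.

By (10), (11) and Part (B), these conditions fail with probabilities at most $1/8$, $1/4$ and $1/4$. Thus we may take $p=3/8$.

Put the visit on the pile indexed by its band modulo 4 and by $x_j-\lfloor\nu/R\rfloor$. By (a), bands do not decrease along a pile. Within a band, labels do not decrease, because $\nu$ increases. Two cards of a pile with equal bands and labels have equal $\lfloor\nu/R\rfloor$, so by (c) they are visits to the same process. This is therefore a dealing rule.

It uses at most $4(8R+24m/R)\le144\sqrt m$ piles. Lemma 4 and doubling give the factor $768\sqrt m$. □

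**Theorem 6** (Unbounded Advantage of Loops). *There is an absolute constant $c>0$ such that, for all sufficiently large $r$, some plant with $n=m\le e^{O(r\log r)}$ has*

$$W^*\le\frac{2W_0}r,\qquad W_{LF}\ge\frac{cW_0}{\sqrt{r\log r}} .$$

**Proof.** We use the following result of Lubotzky et al. (1988). Let $p\equiv1\pmod4$ be prime, and let $q\equiv1\pmod{4p}$ be a sufficiently large prime. Then $PSL_2(q)$ has a generating set $\Sigma$ of $p+1$ elements, forming $(p+1)/2$ inverse pairs, whose Cayley graph has girth at least $2\log_pq$. Its adjacency matrix has norm at most $2\sqrt p$ on vectors of sum zero.

*Part (A): A directed graph.* Take $p=1201$, so that $2\sqrt p/(p+1)<1/17$. Put $\tau=\lceil\sqrt{2r\ln r}\rceil$. By the prime number theorem for progressions, we can choose $q$ between $p^{9\tau^2}$ and $2p^{9\tau^2}$. The group has $n=e^{O(r\log r)}$ elements.

Fix $\alpha\in\Sigma$. Let $K$ be the transition matrix of the walk $x\mapsto xs\alpha^3$, with $s$ uniform in $\Sigma$. It is the normalized adjacency matrix times a permutation matrix. Consequently it is doubly stochastic, and every vertex set $S$ satisfies

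$$\sum_{i,j\in S}(K^t)_{ij}\le|S|^2/n+17^{-t}|S| .\tag{12}$$

A walk of $t$ steps spells a word of length $4t$, in which the exponent sum of $\alpha$ lies in $[2t,4t]$. Suppose that walks of lengths $t,t'$ have the same endpoints and $t+t'\le4\tau^2$. By the girth bound, their words have the same free reduction, hence the same exponent sum. Therefore

$$t\le2t'.\tag{13}$$

In particular, no closed walk has length between 1 and $\tau^2$.

*Part (B): The plant.* Place a process at each vertex, with a unit load of its own private contaminant. Consider the network with $w_j=1/r$ and $F_{ij}=(1-1/r)K_{ij}$. It has unit throughputs and

$$G=\sum_{t\ge0}(1-1/r)^tK^t>0 .$$

Take its inlet and outlet concentrations as the limits of the plant. The terms with $t>\tau^2$ contribute at most $re^{-\tau^2/r}\le1/r$ to each row sum of $G$. By symmetry, all $g_j=1/G_{jj}$ have a common value $g$, and $g\ge1/2$. Hence $W^*\le n/r\le2W_0/r$.

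*Part (C): Loop-free networks.* Consider a feasible loop-free network, marked by bars. Its outlet limits say that $\bar G\le G$. Retain each visit to $j$ independently with probability $g/\bar F_j$, and divide the trajectory measure by $g$. We obtain a measure of mass $\bar W/g$ on increasing sequences. Each process occurs with mass 1. Each ordered pair $i\ne j$ occurs, consecutively or not, with mass $g\bar G_{ij}\le G_{ij}$.

Cut the order into $16\tau$ consecutive blocks, each of size at most $n/(8\tau)$. Measure distance by the length of a shortest directed walk of $K$. Call an ordered pair *far* if its distance exceeds $\tau^2$. Call it *near* if its distance is between 1 and $\tau$ and both members lie in one block.

Far pairs have total mass at most $n/r$. By (13), a walk joining a near pair has length at most $2\tau$ or more than $\tau^2$. By (12), near pairs therefore have total mass at most

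$$\sum_{t=1}^{2\tau}\Big(\frac n{8\tau}+17^{-t}n\Big)+\frac nr\le\frac{5n}{16}+\frac nr .\tag{14}$$

Put $k=72\tau$, and take $r$ large enough that $r\ge4k$. Suppose that $\bar W/g\le n/(4k)$. Cut each sequence into pieces of $k$ consecutive entries, discarding the remainder. The discarded entries have mass at most $n/4$, so the pieces have mass at least $3n/(4k)$. Those containing no far pair have mass at least $n/(2k)$.

In such a piece, the distances between consecutive entries sum to at most $2\tau^2$. Indeed, suppose this holds up to some entry. Adding the next distance gives a walk of length at most $3\tau^2$. Its endpoints are at distance at most $\tau^2$, so (13) restores the bound.

Thus at most $2\tau$ consecutive pairs of the piece have distance above $\tau$, and at most $16\tau-1$ change block. At least $k-18\tau=3k/4$ of them are near. Near pairs then have mass at least $3n/8$, contradicting (14). We conclude that $\bar W>W_0/(288\tau)$. □

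**Corollary 1.** *Let $0\le\theta\le1$. An inequality $W_{LF}\le C\,W_0^{\theta}(W^*)^{1-\theta}$ holds for all plants, with some constant $C$, if and only if $\theta\ge1/2$.*

**Proof.** Sufficiency follows from Theorem 4 and $W^*\le W_0$. For necessity, let $r\to\infty$ in Theorem 6. □

**Corollary 2.** *For large $m$, the supremum of $W_{LF}/W^*$ over plants with at most $m$ contaminants lies between $c\sqrt{\log m}/\log\log m$ and $800\sqrt m$, where $c>0$ is absolute.*

**Proof.** Use Theorem 5, and Theorem 6 with $r$ a small multiple of $\log m/\log\log m$. □

*Example:* Two processes and two contaminants already require a loop. For the data in Table 1, $W_0=60$ ton/h.

Table 1. A plant whose optimum requires a loop

| Process | Contaminant | Load (kg/h) | Inlet limit (ppm) | Outlet limit (ppm) |
|---|---|---|---|---|
| 1 | A | 3 | 50 | 100 |
| 1 | B | 0 | 50 | 100 |
| 2 | A | 0 | 50 | 100 |
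| 2 | B | 3 | 50 | 100 |

Feed each process 20 ton/h of fresh water and 20 ton/h from the other. The outlets are (100, 50) and (50, 100) ppm, and all limits hold. No feasible effluent carries more than 150 ppm in total, and 6 kg/h must be discharged. Hence $W^*=40$ ton/h. Both key components are monotone and leave at their maxima, as the conditions of Savelski and Bagajewicz (2003) require.

Without a loop, we may assume by symmetry that $F_{21}=0$. The inlet limit of process 2 gives $F_{12}\le F_1F_2/60$. Any network with $W\le60$ has $30\le F_1,F_2\le60$, so

$$W=F_1+F_2-F_{12}\ge60-\frac{(60-F_1)(60-F_2)}{60}\ge45 .$$

Equality is attained at $F_1=F_2=30$ and $F_{12}=15$. Thus $W_{LF}=45$ ton/h.

## 4. Conclusions

With several contaminants, key component monotonicity does not make loops dispensable. In the fixed-load model with unrestricted connections, an optimal saving $\delta$ guarantees a loop-free saving of order $\delta^2+\delta/m$, and no more. For unrestricted $m$ and small $\delta$, the guarantee is asymptotically $2\delta^2$. If the optimum divides the no-reuse consumption by $r$, a loop-free network can divide it by at least $\sqrt r/5$, and in some plants by no more than $O(\sqrt{r\log r})$. These limitations apply to every design method that returns a loop-free network.

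Two gaps remain: the factor $\sqrt{\log r}$, and the growth rate in Corollary 2. The constructions transform a given network and do not compute an optimal one. The extremal plants are artificial, so the loss in industrial cases may be much smaller.

## Notation

| Symbol | Meaning |
|---|---|
| $a_j,\ b_j$ | inlet and outlet limits |
| $C,\ L$ | concentration and load vectors |
| $F_j,\ F_{ij},\ w_j$ | throughput, reuse flow, fresh water flow |
| $g_j$ | fresh water required by the key component |
| $G_{ij}$ | outlet concentration at $j$ per unit load at $i$ |
| $H_{ij}$ | expected visits to $j$, starting from $i$ |
| $W_0,\ W^*,\ W_{LF}$ | no-reuse, optimal and loop-free consumption |
| $\delta,\ \delta_{LF}$ | optimal and loop-free fractional saving |
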